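# Undominated Worlds, Biorders and the Limits of Postulates for Belief Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth and Varzinczak recently proposed revising beliefs by selecting the models of the input that are *optimal* for a biorder. There may be no such models, so their operators give up either Success or Consistency. We ask what happens if the *undominated* models are selected instead. Over a finite propositional language with $n$ valuations, both postulates then hold, and the two selections together determine the biorder. Transitive biorders yield exactly interval order-based revision. For $z$-transitive biorders we prove a representation theorem using an infinite scheme of postulates. No finite list can replace this scheme across all finite languages. Indeed, for both $z$-transitive and arbitrary biorders, a characterisation needs postulates that mention $\Theta(n)$ revisions, whereas three suffice under optimality. For arbitrary biorders, it is also NP-complete to recognise an operator's table of revisions by two-model inputs. Our method further shows that revision based on two-dimensional partial orders has no finite characterisation, as Turán and Yaggie suggested it might not.

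## 1 Introduction and Motivation

In the AGM account of belief revision (Alchourrón, Gärdenfors, and Makinson 1985), an agent who learns $\alpha$ comes to believe whatever holds in the most plausible models of $\alpha$. "Most plausible" has two readings. A model is *optimal* if it is at least as plausible as every model of $\alpha$. It is *maximal*, or undominated, if no model of $\alpha$ is strictly more plausible. For total preorders and interval orders the two readings agree.

Booth and Varzinczak (2026) use optimality with the larger class of *biorders*, in which a world need not be as plausible as itself. A consistent input may then have no optimal model. Their agent responds to such a *destabilising* input by becoming inconsistent or by ignoring it.

Suppose that the input cannot be ignored. An agent may dismiss a rumour that a colleague has resigned, and then be shown the letter. We observe that the biorder already contains an answer for this case, since every consistent input has undominated models. This prompts our question: *which revision operators arise by selecting the undominated models of a biorder, and which postulates describe them?*

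Under optimality, transitive, $z$-transitive and arbitrary biorders have short and very similar lists of postulates. Under maximality they come apart. The table summarises our results for a language with $n$ valuations. *Width* is the number of revisions a postulate must be allowed to mention. *Recognition* starts from an explicit table of the revisions by two-model inputs.

| Biorders | Operators | Width | Recognition |
|---|---|---|---|
| transitive | exactly the interval order-based ones | at most 3 | polynomial |
| $z$-transitive | partial order-based, subject to a loop scheme | $\Theta(n)$ | polynomial |
| arbitrary | may violate Cautious Monotony | $\Theta(n)$ | NP-complete |

Section 2 fixes notation. Section 3 introduces the new operators, relates them to the existing ones, and gives two representation theorems. Section 4 determines the width up to a constant factor, and Section 5 treats recognition. We discuss earlier work in Section 6 and conclude in Section 7. The proofs are collected in the Appendix.

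## 2 Formal Preliminaries and Conventions

### 2.1 Propositional Notation and Belief Revision

We work over a finite, non-empty set of atoms $\mathcal P$. The set of valuations, or *worlds*, is $\mathcal U$, and $n=|\mathcal U|=2^{|\mathcal P|}$. We write $[\![\alpha]\!]$ for the models of $\alpha$ and $Cn$ for classical consequence. A *belief set* $K$ is consistent and deductively closed. We call the following postulates *basic*.

- $K*\top=K$ (Tautology)
- $K*\alpha=Cn(K*\alpha)$ (Closure)
- $\alpha\in K*\alpha$ (Success)
- If $\alpha\equiv\beta$, then $K*\alpha=K*\beta$ (Extensionality)
- If $\alpha$ is consistent, then so is $K*\alpha$ (Consistency)
- $(K*\alpha)\cap (K*\beta)\subseteq K*(\alpha\lor\beta)$ (Disjunctive Overlap)
- $K*(\alpha\lor\beta)\subseteq Cn((K*\alpha)\cup (K*\beta))$ (Concordance)

We also need the following two.

- If $\beta\in K*\alpha$, then $K*\alpha\subseteq K*(\alpha\land\beta)$ (Cautious Monotony)
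- $K*(\alpha\lor\beta)\subseteq (K*\alpha)\cup (K*\beta)$ (Disjunctive Rationality)

### 2.2 Biorders

A *biorder* is a relation $\preceq$ satisfying the *Ferrers condition*:
$$u\preceq x\text{ and }v\preceq y\quad\text{imply}\quad u\preceq y\text{ or }v\preceq x .$$
On a finite set, this holds iff each world $v$ can be given a pair of natural numbers $(\mathrm{lo}(v),\mathrm{up}(v))$ such that $u\preceq v$ iff $\mathrm{lo}(u)\le \mathrm{up}(v)$ (Aleskerov, Bouyssou, and Monjardet 2007; Booth and Varzinczak 2026, Proposition 1).

An *interval order* is a reflexive biorder. A world $z$ is *dissonant* if $z\not\preceq z$, and we call it *consonant* otherwise. A biorder is *$z$-transitive* if $u\preceq v\preceq z$ implies $u\preceq z$ whenever $z$ is dissonant.

Let $\mathrm{opt}(A,\preceq)=\{v\in A\mid v\preceq u\text{ for all }u\in A\}$. A *biorder-based (BOB)* operator $\bullet$ assigns to each $K$ a biorder with $\mathrm{opt}(\mathcal U,\preceq_K)=[\![K]\!]$, and returns the theory with $[\![K\bullet\alpha]\!]=\mathrm{opt}([\![\alpha]\!],\preceq_K)$. It is *interval order-based (IOB)* if interval orders can be used throughout. An input $\alpha$ is *destabilising* if $K\bullet\alpha$ is inconsistent.

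## 3 Maximal Biorder-based Revision

### 3.1 Strict Parts of Biorders

The *strict part* of $\preceq$ is given by $u\prec v$ iff $u\preceq v$ and $v\not\preceq u$. For any relation $\prec$, put
$$\max(A,\prec)=\{v\in A\mid u\prec v\text{ for no }u\in A\}.$$

**Proposition 1.** *The strict part of a finite biorder is acyclic and satisfies*
$$u\prec v\prec w\prec x\quad\text{implies}\quad u\prec x. \tag{1}$$

**Example 1.** The strict part need not be transitive. Give $u,v,w$ the ranks $(0,2)$, $(3,0)$ and $(1,3)$. Then $u\prec v\prec w$, but $w\preceq u$.

Write $u\parallel v$ if neither $u\prec v$ nor $v\prec u$, allowing $u=v$. Such a pair is either a *tie*, with $\preceq$ holding in both directions, or a *gap*, with $\preceq$ holding in neither. We put $t(u,v)=1$ for a tie and $t(u,v)=0$ for a gap.

The *dual* of $\preceq$ relates $u$ to $v$ iff $v\not\preceq u$. It is a biorder with the same strict part, in which ties and gaps are exchanged. So the strict part does not say which pairs are ties. It does link the answers for different pairs.

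**Lemma 1.** *In every biorder:*

1. *If $u\prec v\prec w$, $x\parallel u$ and $x\parallel w$, then $t(x,u)=t(x,w)$.*
2. *If $u\prec x$, $v\prec y$, $u\parallel y$ and $v\parallel x$, then $t(u,y)\ne t(v,x)$.*

### 3.2 MBOB Revision

An operator $*$ is *generated* by relations $\prec_K$ if, for all $K$ and $\alpha$, we have $\max(\mathcal U,\prec_K)=[\![K]\!]$ and $K*\alpha$ is the theory of $\max([\![\alpha]\!],\prec_K)$.

**Definition 1 (MBOB Revision).** An operator is a **maximal biorder-based (MBOB)** operator if it is generated by strict parts of biorders. It is an **MZTBOB** operator if the biorders can be chosen $z$-transitive, and an **MTBOB** operator if they can be chosen transitive.

Maximality replaces optimality throughout this definition, so we do not require $\mathcal U$ to have an optimal element.

The next result is classical choice theory (cf. Sen 1971). With Proposition 1, it shows that MBOB operators satisfy all the basic postulates, including both Success and Consistency.

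**Proposition 2.** *An operator satisfies the basic postulates iff it is generated by acyclic relations. These are unique: $u\prec_K v$ iff $v\notin[\![K*\alpha]\!]$, where $[\![\alpha]\!]=\{u,v\}$. They are all transitive iff Cautious Monotony holds.*

Different biorders can yield the same BOB operator, because the lower rank of a dissonant world can be raised without effect. Booth and Varzinczak wonder what this extra structure is for, and suggest looking at iterated revision. Under maximality it already matters in a single step.

**Example 2.** Let $p$ say that the colleague has resigned, let $q$ say that she has another offer, and let $K=Cn(\neg p)$. Give both $\neg p$-worlds the ranks $(0,0)$, and give $pq$ the ranks $(2,2)$. One agent gives $p\bar q$ the ranks $(2,1)$, and another gives it $(3,1)$.

The two agents have the same BOB revisions: $p$ is destabilising and $p\land q$ is not. Made to accept $p$, however, the first comes to believe $p\land\neg q$, while the second suspends judgement on $q$.

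In fact, the two selections together reveal the whole biorder.

**Proposition 3.** *Let $\preceq$ be a biorder on $\mathcal U$.*

1. *$u\preceq v$ iff either $u\prec v$, or $u\parallel v$ and $\mathrm{opt}(\{u,v\},\preceq)\neq\emptyset$.*
2. *$v\in\mathrm{opt}(A,\preceq)$ iff $v\in\max(A,\prec)$ and $\mathrm{opt}(B,\preceq)\ne\emptyset$ whenever $v\in B\subseteq A$.*
3. *If $\preceq$ is $z$-transitive and $\mathrm{opt}(A,\preceq)\ne\emptyset$, then $\max(A,\prec)=\mathrm{opt}(A,\preceq)$.*

When $\bullet$ and $*$ come from the same biorder, part 2 reads
$$K\bullet\alpha=Cn\big((K*\alpha)\cup\{\neg\beta\mid\alpha\land\beta\text{ is destabilising}\}\big).$$
Part 3 says that, in the $z$-transitive case, the two operators differ only on destabilising inputs.

### 3.3 MZTBOB Revision

In a $z$-transitive biorder, an unrelated pair is a tie exactly when both its worlds are consonant. To recover such a biorder from its strict part, we therefore need only choose the consonant worlds. Two kinds of configuration constrain this choice.

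**Definition 2 (Support and Rivalry).** Let $\prec$ be an asymmetric relation. A world $u$ **supports** $v$, written $u\rhd v$, if $u\parallel v$ and at least one of the following holds:

- (a) there is $x\prec v$ with $x\parallel u$;
- (b) there are $x,y$ with $v\prec x\prec y$ and $y\parallel u$.

Worlds $u$ and $v$ are **rivals** if there are $x,y$ with $u\prec x$, $v\prec y$, $u\not\prec y$ and $v\not\prec x$.

**Proposition 4.** *Let $C\subseteq\mathcal U$. A relation $\prec$ is the strict part of a $z$-transitive biorder whose set of consonant worlds is $C$ iff $\prec$ is a strict partial order and:*

- **Z1** *If $u\in C$ and $u\rhd v$, then $v\in C$.*
- **Z2** *Of any two rivals, exactly one belongs to $C$.*

To eliminate $C$, form a directed graph on $\mathcal U\times\{0,1\}$ from $\prec_K$. Whenever $u\rhd v$, draw $(u,1)\to(v,1)$ and $(v,0)\to(u,0)$. Whenever $u$ and $v$ are rivals, draw $(u,i)\to(v,1-i)$ for $i=0,1$. Consider the following condition.

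- No closed walk visits both $(u,0)$ and $(u,1)$ for the same $u$ (Dissonance Loop)

Each arrow is witnessed by boundedly many revisions by two-model inputs. So Dissonance Loop is a scheme of postulates, one for each length of walk.

**Theorem 1.** *An operator is an MZTBOB operator iff it satisfies the basic postulates, Cautious Monotony and Dissonance Loop.*

### 3.4 MTBOB Revision

Full transitivity leads back to a familiar family.

**Theorem 2.** *An operator is an MTBOB operator iff it is an IOB operator.*

The three families are distinct as soon as there are two atoms. Example 1, with any fourth world added, gives an MBOB operator violating Cautious Monotony. The order consisting of just $u\prec x$ and $v\prec y$ satisfies Z1 and Z2 with $C=\{v,x,y\}$. It violates Disjunctive Rationality, which IOB operators satisfy, on the inputs with models $\{u,y\}$ and $\{v,x\}$.

## 4 The Width of Postulates

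Can Dissonance Loop be replaced by finitely many postulates? To make a negative answer as strong as possible, we use the very liberal notion of postulate due to Ben-Naim (2006).

**Definition 3 (Width).** A **postulate of width $k$** requires that, for all $K_1,\dots,K_k$ and $\alpha_1,\dots,\alpha_k$, the tuple $(K_i,\alpha_i,K_i*\alpha_i)_{i\le k}$ belongs to a given relation $\Phi$. The relation is arbitrary and may depend on the language. The **width** of a family of operators, over a given language, is the least $k$ for which postulates of width $k$ characterise it.

Equivalently, a family has width at most $k$ iff it contains every operator any $k$ of whose revisions are matched by some member of the family.

All the characterising postulates of Booth and Varzinczak have width at most three. A postulate in the sense of Turán and Yaggie (2014) that mentions $k$ revisions has width $k$. Hence a finite list that works for all finite languages would bound the width independently of $n$.

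**Theorem 3.** *Let $n\ge16$. Every family that includes the MZTBOB operators and is included in the MBOB operators has width at least $n/2-4$. The MZTBOB and MBOB families both have width at most $3n$. In particular, neither is characterised over all finite languages by a finite list of postulates.*

For the lower bound we build a long partial order along which Lemma 1 carries one bit, tie or gap, to a contradiction. The order can be repaired in linearly many places, and a single input can notice at most one of the repairs.

The difficulty disappears if we are also told which inputs are destabilising. Given a BOB operator $\bullet$ and an operator $*$ satisfying the basic postulates, Proposition 3(1) defines the only candidate for a common biorder. Optimal sets are determined by their values on pairs. So it remains only to require that the candidate is Ferrers and agrees with $\bullet$ on inputs with at most two models. These conditions involve at most four worlds at a time.

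Turán and Yaggie (2014) asked for natural classes of orders whose revision operators cannot be finitely characterised. Their candidate was the class of *two-dimensional* partial orders, that is, intersections of two linear orders. Our method confirms it.

**Theorem 4.** *Let $n\ge8$. The family of operators generated by two-dimensional strict partial orders has width between $n-3$ and $3n$. The same holds if the orders must be faithful, that is, if every model of $K$ must precede every non-model.*

## 5 Recognising MBOB Revision

Theorem 3 leaves room for a description of all MBOB operators by a scheme like Dissonance Loop. There is a further obstacle to this.

A *revision table* lists $[\![K]\!]$ and, for each two-element set $[\![\alpha]\!]\subseteq\mathcal U$, a proposed value of $[\![K*\alpha]\!]$. Its size is polynomial in $n$. By Proposition 2, an MBOB operator's table determines all its revisions of $K$.

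**Theorem 5.** *Deciding whether a finite asymmetric relation is the strict part of a biorder is NP-complete. So is deciding whether a revision table belongs to an MBOB operator. For $z$-transitive and for transitive biorders, both problems can be solved in polynomial time.*

Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, MBOB revision has no characterisation whose violations can always be certified from the table in time polynomial in $n$.

The reduction treats the choice between a tie and a gap as a truth value. Each choice constrains two places on the scale of ranks, one for each direction of comparison. This lets truth values pass between distant parts of the scale.

## 6 Related Work

Biorder-based revision, dissonance and $z$-transitivity are taken from Booth and Varzinczak (2026), who build on Aleskerov, Bouyssou, and Monjardet (2007). The distinction between optimal and maximal elements is well established in choice theory (Sen 1997) and deontic logic (Parent 2014). Grossi, van der Hoek, and Kuijer (2022) compare selection rules for general preference relations. Parent (2022) studies maximality under weak forms of transitivity, including the interval order condition. Revision by partial orders has finite characterisations (Katsuno and Mendelzon 1991; Benferhat, Lagrue, and Papini 2005). We know of no earlier characterisation of maximal choice for biorders that need not be reflexive.

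The strategy of building a non-representable operator with many barely detectable repairs is due to Schlechta (2004) and Ben-Naim (2006). They apply it to distance operators, with both arguments varying. Our obstructions concern a single belief set, and we bound the width from both sides.

Turán and Yaggie (2014; 2015) obtain non-characterisability results through monadic second-order logic, for classes such as the disconnected or the non-total orders. Theorem 4 treats their two-dimensional candidate, for which we have not found an earlier answer, and covers a more liberal kind of postulate. The order used in its proof is a standard obstruction to transitive orientation (cf. Gallai 1967).

A strict part is the intersection of a biorder with its own dual. Intersections of two *arbitrary* biorders can be recognised in polynomial time by two-colouring a conflict graph (Cogis 1982; Doignon, Ducamp, and Falmagne 1984), and Lemma 1(2) adapts their notion of conflict. The *symmetric* parts of biorders, with loops ignored, are the complements of threshold tolerance graphs. These too can be recognised in polynomial time (Monma, Reed, and Trotter 1988). Theorem 5 contrasts with both results.

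## 7 Concluding Remarks

For finite propositional languages, we have shown that (*i*) selecting undominated models lets biorders satisfy both Success and Consistency, and exposes the structure that optimality ignores; (*ii*) the transitive and $z$-transitive cases admit representation theorems; (*iii*) the $z$-transitive and general cases, like two-dimensional orders, need postulates of width exponential in the number of atoms; and (*iv*) recognition from revision tables is NP-complete in the general case.

We have not determined the best constants in Theorems 3 and 4. It also remains open which operators arise if several worlds may share a valuation, since the strict part can then no longer be read off from two-model inputs.

## AI Declaration

This paper, including its proofs, was written by an AI system.

## Appendix: Proofs

We identify an input with its set of models when convenient.

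### Proof of Proposition 1

The statement $u\prec v$ means $\mathrm{lo}(u)\le\mathrm{up}(v)$ and $\mathrm{up}(u)<\mathrm{lo}(v)$. So $\mathrm{lo}+\mathrm{up}$ strictly increases along $\prec$, which is therefore acyclic. If $u\prec v\prec w\prec x$, then
$$\mathrm{lo}(u)\le\mathrm{up}(v)<\mathrm{lo}(w)\le\mathrm{up}(x),\qquad \mathrm{up}(u)<\mathrm{lo}(v)\le\mathrm{up}(w)<\mathrm{lo}(x).$$
Hence $u\prec x$. ∎

### Proof of Lemma 1

(1) If $w\preceq x$, Ferrers with $u\preceq v$ gives $u\preceq x$, since $w\not\preceq v$. If $x\preceq u$, Ferrers with $v\preceq w$ gives $x\preceq w$, since $v\not\preceq u$.

(2) Ferrers applied to $u\preceq x$ and $v\preceq y$ makes at least one of the two pairs a tie. If both were ties, $y\preceq u$ and $x\preceq v$ would give $y\preceq v$ or $x\preceq u$. Both are false. ∎

### Proof of Proposition 2

*(Soundness)* Each basic postulate follows directly from the definition of $\max$, with acyclicity giving Consistency.

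*(Completeness)* Fix $K$ and put $c([\![\alpha]\!])=[\![K*\alpha]\!]$. Disjunctive Overlap and Concordance say that
$$c(A)\cap c(B)\subseteq c(A\cup B)\subseteq c(A)\cup c(B).$$
If $v\in c(A)$ and $v\in B\subseteq A$, then $v\in c(B)\cup c(A\setminus B)$, so $v\in c(B)$ by Success. With the left inclusion, this shows that $v\in A$ belongs to $c(A)$ iff $v\in c(\{u,v\})$ for all $u\in A$. Hence $c(A)=\max(A,\prec_K)$. Consistency excludes cycles, Tautology gives $c(\mathcal U)=[\![K]\!]$, and uniqueness is immediate.

If $\prec_K$ is transitive, each dominated member of $A$ is dominated by a member of $c(A)$, which gives Cautious Monotony. If $u\prec_K v\prec_K w$ but $u\not\prec_K w$, then $c(\{u,v,w\})=\{u\}$ and $w\in c(\{u,w\})$, so Cautious Monotony fails. ∎

The next two proofs use the following lemma.

**Lemma 2.** *In a $z$-transitive biorder, a pair $u\parallel v$ is a tie iff $u$ and $v$ are both consonant.*

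*Proof.* If both are consonant, Ferrers applied to $u\preceq u$ and $v\preceq v$ excludes a gap. If the pair is a tie and, say, $u$ is dissonant, then $u\preceq v\preceq u$ gives $u\preceq u$, a contradiction. ∎

### Proof of Proposition 3

(1) A gap has no optimal element. In a tie, Ferrers applied to $u\preceq v$ and $v\preceq u$ makes one of the two worlds consonant, and that world is optimal in the pair.

(2) An optimal element of $A$ is undominated, and it is optimal in each subset containing it. Conversely, let $v$ satisfy the right-hand side and let $u\in A$. Then $u\not\prec v$ and $\{u,v\}$ has an optimal element, so $v\preceq u$ by (1).

(3) Let $u$ be optimal and $v$ undominated in $A$. They form a tie, so $v$ is consonant. Let $w\in A$. If $w$ is dissonant, $v\preceq u\preceq w$ gives $v\preceq w$. Otherwise $v\preceq w$ follows from $w\not\prec v$ and Lemma 2. So $v$ is optimal. ∎

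### Proof of Proposition 4

*('Only if')* We first show transitivity. Let $u\prec v\prec w$. If $w$ is dissonant, $u\preceq w$ by $z$-transitivity. Otherwise $u\preceq w$ by Ferrers applied to $u\preceq v$ and $w\preceq w$.

Suppose also $w\preceq u$. If $v$ is dissonant, $z$-transitivity gives $w\preceq v$. If $v$ is consonant, Ferrers applied to $w\preceq u$ and $v\preceq v$ gives $w\preceq v$ or $v\preceq u$. All these conclusions are false, so $u\prec w$.

For Z1, let $u\in C$ and $u\rhd v$.

- In case (a), suppose $v\notin C$. Then $u\not\preceq v$ by Lemma 2. Ferrers applied to $x\preceq v$ and $u\preceq u$ gives $x\preceq u$, so $x$ and $u$ form a tie. Now $u\preceq x\preceq v$ gives $u\preceq v$, a contradiction.
- In case (b), transitivity gives $x\parallel u$. Hence $y\in C$ by case (a), and so $t(u,y)=1$. Lemma 1(1) gives $t(u,v)=1$, so $v\in C$.

For Z2, let $u,v$ be rivals, witnessed by $x,y$. By transitivity, each of $u,x$ is unrelated to each of $v,y$. Hence
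$$u\rhd y\quad\text{and}\quad v\rhd x. \tag{2}$$
By Z1 and Lemma 2, $t(u,y)=1$ iff $u\in C$, and $t(v,x)=1$ iff $v\in C$. Lemma 1(2) now gives Z2.

*('If')* Define $u\preceq v$ iff either $u\prec v$, or $u\parallel v$ and $u,v\in C$. Its strict part is $\prec$, and its consonant worlds are those in $C$.

For $z$-transitivity, let $u\preceq v\preceq z$ with $z\notin C$, so that $v\prec z$. If $u\prec v$ we are done. Otherwise $u\parallel v$ and $u\in C$. Then $z\prec u$ would give $v\prec u$, while $u\parallel z$ would give $u\rhd z$, against Z1. So $u\prec z$.

For Ferrers, suppose that $u\preceq x$, $v\preceq y$, $u\not\preceq y$ and $v\not\preceq x$. Up to symmetry there are three cases.

*Both given pairs are ties.* All four worlds lie in $C$, so $y\prec u$ and $x\prec v$. Then $x$ and $y$ are rivals in $C$, against Z2.

*Both are strict.* Then $u$ and $v$ are rivals, so we may assume $u\in C$. Statement (2) used only transitivity, and it gives $u\parallel y$ and $y\in C$. Thus $u\preceq y$, a contradiction.

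*We have $u\prec x$, while $v\parallel y$ and $v,y\in C$.* We first show $x\not\prec v$. Otherwise $u\prec x\prec v$. Then $y\prec u$ would give $y\prec v$, so $y\parallel u$. Hence $y\rhd u$ by (b), which gives $u\in C$ and $u\preceq y$, a contradiction.

As $v\not\preceq x$, it follows that $v\parallel x$ and $x\notin C$. Next, $y\prec x$ would give $v\rhd x$, and $x\prec y$ would give $u\prec y$. So $y\parallel x$. This excludes $y\prec u$, so $y\parallel u$. But then $y\rhd x$ by (a), against Z1. ∎

### Proof of Theorem 1

By Propositions 2 and 4, it suffices to show that Dissonance Loop holds iff some $C$ satisfies Z1 and Z2. These conditions form a 2-CNF formula in the variables "$u\in C$", and the graph of Section 3.3 is its implication graph. A 2-CNF formula is satisfiable iff no variable lies in the same strongly connected component of that graph as its negation (Aspvall, Plass, and Tarjan 1979). ∎

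### Proof of Theorem 2

*('Only if')* Let $\preceq$ be a transitive biorder, with $u\prec x$ and $v\prec y$. By Ferrers and symmetry, assume $u\preceq y$. If $u\not\prec y$, then $v\preceq y\preceq u\preceq x$. Moreover $x\preceq v$ would give $y\preceq v$, so $v\prec x$. Thus $\prec$ is an irreflexive biorder. Its dual is an interval order whose optimal elements in any set $A$ are $\max(A,\prec)$.

*('If')* An interval order is complete. So its optimal and undominated elements coincide, and its strict part $\prec$ equals its dual. Thus $\prec$ is an asymmetric biorder, equal to its own strict part. It is transitive, by Ferrers applied to $u\prec v$ and $v\prec w$. ∎

### Proof of Theorem 3

*(Lower bound)* Put $m=n/2-2$. Name the worlds
$$o,\ o',\ w_0,\ x_1,\ w_1,\ \dots,\ x_{m-1},\ w_{m-1},\ w_m,\ e \tag{3}$$
together with one more world $h$. Let $\prec$ consist of the following pairs:

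- $o$ and $o'$ precede all worlds outside $\{o,o'\}$;
- $w_i\prec w_j$ if $j\ge i+2$;
- $x_i\prec x_j$, $x_i\prec w_j$ and $w_i\prec x_j$ if $i<j$;
- $w_i\prec e$ and $x_i\prec e$ if $i<m$;
- $w_0\prec h$, $x_1\prec h$ and $h\prec w_m$.

*This is not the strict part of any biorder.* Suppose it were. Applying Lemma 1(1) to $w_{i-1}\prec x_i\prec w_{i+1}$ and $w_i$, for $1\le i<m$, gives
$$t(w_{m-1},w_m)=t(w_0,w_1).$$
Applying it to $w_0\prec x_1\prec h$ and $w_1$, and then to $w_1\prec x_2\prec e$ and $h$, gives
$$t(w_0,w_1)=t(w_1,h)=t(e,h).$$
But $h\prec w_m$ and $w_{m-1}\prec e$, so Lemma 1(2) gives $t(e,h)\ne t(w_{m-1},w_m)$, a contradiction.

*It has $m-2$ repairs.* For $1\le i\le m-2$, obtain $\prec_i$ by adding the pair $(w_i,w_{i+1})$. Under $\prec_i$, the sets of successors decrease weakly along the list (3), and all pairs within that list point forwards. The only successor of $h$ is $w_m$, which has no successor and succeeds every predecessor of $h$. Hence $\prec_i$ is a strict partial order.

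Rivals are worlds whose sets of successors are incomparable under inclusion, so the only rivals are $h$ and $w_{m-1}$. Let $C$ be the complement of $\{h\}\cup\{w_j,x_j\mid j\le i\}$. Then Z2 holds.

For Z1, the only world outside $C$ that is unrelated to some $u\in C$ is $h$. Such a $u$ is $e$, or is $w_j$ or $x_j$ with $j\ge2$. It succeeds every predecessor of $h$, so (a) fails. There is no chain $h\prec_i x\prec_i y$, so (b) fails too. By Proposition 4, $\prec_i$ is the strict part of a $z$-transitive biorder.

*Each input notices at most one repair.* Suppose $\max(A,\prec_i)\ne\max(A,\prec)$. Then $w_i\in A$ and $w_{i+1}\in\max(A,\prec)$. So $i$ is the least index $j$ with $w_j\in A$, and $A$ determines $i$.

Now let $[\![K]\!]=\{o,o'\}$. Let $*$ use $\prec$ at $K$. At every other belief set, let it use the two-level order that puts the models before the non-models. This is not an MBOB operator, by the uniqueness in Proposition 2. Yet any $m-3$ of its revisions are matched by the MZTBOB operator obtained by substituting a suitable $\prec_i$ for $\prec$. So the width is at least $m-2=n/2-4$.

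*(Upper bound)* Consider either of the two families, and suppose that any $3n$ revisions of $*$ are matched by a member of it. The basic postulates have width at most three, so $*$ is generated by acyclic relations. Fix $K$, and write $\prec$ for its relation.

For each world $v$, let $S_v$ be its set of successors. Put $S^1_v=\max(S_v,\prec)$ and $S^2_v=\max(S_v\setminus S^1_v,\prec)$. Consider the $3n$ inputs
$$\{u\mid u\not\prec v\},\qquad \{v\}\cup S^1_v,\qquad \{v\}\cup S^2_v\qquad(v\in\mathcal U).$$
Let $\prec'$ be the relation at $K$ of a member that agrees with $*$ on them. It suffices to prove ${\prec'}={\prec}$.

The world $v$ is selected from the first input, so $u\prec'v$ implies $u\prec v$. Only $v$ is selected from $\{v\}\cup S^j_v$. No two members of $S^j_v$ are related by $\prec$, hence none by $\prec'$. So $v\prec'w$ for all $w\in S^1_v\cup S^2_v$.

We now show that $v\prec w$ implies $v\prec'w$, by induction on the length of a longest $\prec$-path from $v$ to $w$. We may assume $w\notin S^1_v\cup S^2_v$. Then there are $y\in S_v\setminus S_v^1$ and $x\in S_v$ with $v\prec x\prec y\prec w$. The induction hypothesis applies to each of these three pairs, and (1) for $\prec'$ gives $v\prec'w$. ∎

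### Proof of Theorem 4

The upper bound just proved used only that the family is given by a class of acyclic relations satisfying (1). It therefore applies here as well.

For the lower bound, put $k=n-4$, which is even and at least $4$. Take worlds $o,h,u_0,\dots,u_{k+1}$. Let $o$ precede all the others, let $u_i\prec u_j$ iff $j\ge i+2$, and let $u_0\prec h\prec u_{k+1}$.

*This order is not two-dimensional.* Suppose it is the intersection of linear orders $<_1$ and $<_2$. Unrelated pairs are ordered oppositely by the two. So if $a\prec b$ and $x$ is unrelated to both, then $x$ cannot lie between $a$ and $b$ in $<_1$.

We may assume $u_0<_1u_1$. Applying the observation to $u_{j-1}\prec u_{j+1}$ and $u_j$, for each $j$, puts every even-indexed world before its neighbours. In particular $u_k<_1u_{k+1}$. Applying it to $u_0\prec h$, then $u_1\prec u_k$, then $h\prec u_{k+1}$ gives successively $h<_1u_1$, $h<_1u_k$ and $u_{k+1}<_1u_k$. This is a contradiction.

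*It has $k+1$ repairs.* For $0\le i\le k$, add the pair $(u_i,u_{i+1})$. The order on any run of consecutive $u_j$ not containing this pair is the intersection of two lists. They arise from the natural order by swapping $u_j,u_{j+1}$ for all even $j$, or for all odd $j$. One of the two keeps the first world first, and one keeps the last world last.

Let $A_1,A_2$ be these lists for $u_0,\dots,u_i$, with $A_1$ beginning in $u_0$. Let $B_1,B_2$ be those for $u_{i+1},\dots,u_{k+1}$, with $B_2$ ending in $u_{k+1}$. Insert $h$ into $oA_1B_1$ just after $u_0$, and into $oA_2B_2$ just before $u_{k+1}$. The intersection of the resulting lists is the repaired order, which is faithful for $[\![K]\!]=\{o\}$.

An input $A$ notices the $i$th repair only if $i$ is the least index with $u_i\in A$. As in Theorem 3, the width is at least $k+1=n-3$. ∎

### Proof of Theorem 5

Give each world $v$ a lower token $v^-$ and an upper token $v^+$. A word listing all tokens once defines a biorder: $u\preceq v$ iff $u^-$ precedes $v^+$. Every finite biorder arises in this way, by sorting the tokens by rank and putting lower tokens first among equals. So both problems are in NP. The polynomial cases follow from Proposition 4 with 2-SAT, and from the proof of Theorem 2.

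The first problem reduces to the second. Add one or more mutually unrelated worlds below all the others, so that the total is a power of two, and make them the models of $K$. A biorder for the enlarged relation restricts to one for the original. Conversely, a word for the original can be prefixed with the new lower tokens followed by the new upper tokens. It remains to prove that the first problem is NP-hard.

**The source problem.** Satisfiability is NP-complete for clauses of at most three literals on distinct variables, with at most three occurrences of each variable (Tovey 1984). Replace each clause $p\lor q\lor r$ by $(p\lor\neg s\lor r)\land(s\lor q)$, with $s$ fresh. Treat clauses with three negative literals symmetrically, and pad short clauses with constants.

Every clause now has the *positive* form $p\lor\neg q\lor r$ or the *negative* form $\neg p\lor q\lor\neg r$, where $p,q,r$ are constants or distinct variables. Each variable has at most three occurrences of each sign.

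**Blocks.** A *link* consists of a lower and an upper token. Its *value* in a word is 1 if the lower token comes first, and 0 otherwise.

A *full block* has the *core links* $(a^-,b^+)$, $(c^-,b^+)$ and $(c^-,d^+)$. It has three further links $(j^-,j^+)$, for $j=1,2,3$, called *ports*. The two tokens of a port will belong to different worlds. We use four arrangements of these ten tokens.

| | Arrangement | Core values | Port values |
|---|---|---|---|
| $W_1$ | $a^-\,1^+\,1^-\,2^+\,c^-\,b^+\,2^-\,3^+\,3^-\,d^+$ | 111 | 000 |
| $W_2$ | $a^-\,1^+\,1^-\,b^+\,2^-\,2^+\,3^-\,d^+\,c^-\,3^+$ | 100 | 011 |
| $W_3$ | $1^-\,b^+\,a^-\,1^+\,2^-\,2^+\,c^-\,3^+\,3^-\,d^+$ | 001 | 110 |
| $W_4$ | $1^-\,b^+\,a^-\,1^+\,2^-\,2^+\,3^-\,d^+\,c^-\,3^+$ | 000 | 111 |

We also allow the two tokens of a port to be swapped when they are adjacent. Then $W_1$ realises all port values $(s_1,s_2,s_3)$ with $s_2=0$, $W_2$ all those with $s_3=1$, and $W_3$ all those with $s_1=1$.

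Every other link has the same value in all these arrangements, as follows. Stars mark the core links and ports.
$$\begin{array}{c|ccccc}
 &1^+&b^+&2^+&d^+&3^+\\\hline
1^-&\star&1&1&1&1\\
a^-&1&\star&1&1&1\\
2^-&0&0&\star&1&1\\
c^-&0&\star&0&\star&1\\
3^-&0&0&0&1&\star
\end{array}\tag{4}$$

A *short block* has four tokens and the core links $(b^-,a^+)$, $(b^-,c^+)$ and $(d^-,c^+)$. Its arrangements are
$$b^-a^+d^-c^+,\qquad c^+b^-a^+d^-,\qquad a^+d^-c^+b^-,$$
with core values 111, 100 and 001. In each, $a^+$ precedes $d^-$.

The *mirror* of a block exchanges $-$ and $+$ throughout, keeping all positions. This complements all values.

**The construction.** Each variable and each clause receives its own four *core worlds* $a,b,c,d$, whose eight tokens are spread over two blocks.

- A variable has a full block and a mirrored full block, with six ports in all. Port 2 of the former and ports 1 and 3 of the latter are its *positive* ports. The other three are *negative*.
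- A positive clause has a full block and a short block.
- A negative clause has the mirrors of these two blocks.

A *switch* is a pair of new worlds $v,w$. Its *ends* are the links $(v^-,w^+)$ and $(w^-,v^+)$. Each port is an end of exactly one switch, whose other end is chosen as follows.

- If position $j$ of a clause holds a variable, port $j$ is joined to a previously unused port of that variable having the sign of the occurrence.
- If it holds a constant, the other end forms two one-token blocks, placed so that its value is that constant.
- For each remaining port of a variable, the other end forms a block by itself, arranged either way.

Place the blocks in a row. Between the $i$th block and the next, insert $x_i^+\,y_i^-\,\bar x_i^-\,\bar y_i^+$, using four new *wall worlds*. Put all tokens $y_i^+,\bar y_i^-$ at the very beginning and all tokens $x_i^-,\bar x_i^+$ at the very end, in a fixed order.

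Call a pair of worlds *free* if it is a switch, or is $\{a,b\}$, $\{b,c\}$ or $\{c,d\}$ within one core. On every other pair, the biorder defined by the word does not depend on the arrangements chosen for the blocks. Let $\prec$ agree with its strict part on those pairs, and leave the free pairs unrelated. In particular, $a\prec d$ in each core.

The relation $\prec$ is computable in polynomial time. We show that it is the strict part of a biorder iff the formula is satisfiable.

*('If')* Take a satisfying assignment. Use $W_4$ and the mirror of $W_1$ for a true variable, and $W_1$ and the mirror of $W_4$ for a false one. The two blocks have the same core values, and all six ports carry the value of the variable.

In a positive clause, the values of $(p,q,r)$ differ from $(0,1,0)$. So one of $W_1,W_2,W_3$ realises them at the ports, and the short block can be given the same core values. Negative clauses are handled by mirroring. Arrange each two-token block to match the other end of its switch.

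Both links of every free pair now have the same value. So each free pair is a tie or a gap, and the word has strict part $\prec$.

*('Only if')* Let $\preceq$ be any biorder with strict part $\prec$. We first show that, after possibly passing to its dual, it respects the order of the blocks.

For all $i,j$ we have $x_i\parallel y_i$, $\bar x_j\parallel\bar y_j$, $y_i\prec\bar x_j$ and $\bar y_j\prec x_i$. Lemma 1(2) gives $t(x_i,y_i)\neq t(\bar x_j,\bar y_j)$. So we may assume that $t(x_i,y_i)=0$ and $t(\bar x_i,\bar y_i)=1$ for all $i$.

Let $v\parallel w$ be non-wall worlds, with $v^-$ and $w^+$ separated by the $i$th wall. If $v^-$ comes first, then $v\prec x_i$ and $y_i\prec w$, so Lemma 1(2) gives $t(v,w)=1$. If $w^+$ comes first, then $w\prec\bar x_i$ and $\bar y_i\prec v$, so $t(v,w)=0$. In both cases $t(v,w)$ is the value of that link. In particular, switches for constants have their intended values.

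Suppose instead that $v^-,w^+$ share a block and $w^-,v^+$ share a block. Then $v$ and $w$ occupy the same two blocks. No switch joins the two blocks of one core. No two switches join the same two blocks, because the variables of a clause are distinct. So $\{v,w\}$ is free, or it is a strict pair $\{a,d\}$.

It follows that $\preceq$ agrees with the word on all non-free pairs of non-wall worlds. Hence every full block obeys (4). Write $s_j$ for the value of $t$ on the switch at port $j$. Ferrers forbids a $2\times2$ submatrix with ones on one diagonal and zeros on the other. Rows $1^-,a^-$, rows $2^-,c^-$ and rows $c^-,3^-$ therefore give
$$s_1=0\Rightarrow t(a,b)=1,\qquad s_2=1\Rightarrow t(b,c)=0,\qquad s_3=0\Rightarrow t(c,d)=1. \tag{5}$$
Rows $a^-,c^-$ with columns $1^+,b^+$, and rows $c^-,3^-$ with columns $b^+,d^+$, give
$$t(b,c)\le t(a,b),\qquad t(b,c)\le t(c,d). \tag{6}$$
In a mirrored full block the dual of $\preceq$ obeys (4), so (5) and (6) hold with all values complemented.

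For a variable, (6) and its mirror give $t(a,b)=t(b,c)=t(c,d)$. Assign the variable the value $1-t(a,b)$. By (5) and its mirror, a positive port of value 1 makes the variable true, and a negative port of value 0 makes it false.

For a positive clause, suppose $(s_1,s_2,s_3)=(0,1,0)$. By (5), we get $b\preceq a$, $b\not\preceq c$ and $d\preceq c$. Ferrers then gives $d\preceq a$, contradicting $a\prec d$. Hence $s_1=1$, $s_2=0$ or $s_3=1$, and the corresponding literal is true. The mirrored argument applies to negative clauses. So the assignment satisfies the formula. ∎
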